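# How Far Partially Exchangeable Networks See Beyond Their Window

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially exchangeable network of order $d$ (PEN-$d$) sums features of the windows of length $d+1$ of a time series. We show that it can consistently estimate parameters that have no effect on the distribution of these windows, and we find the exact order of its error. Let a hidden Markov series of length $M$ be recorded on $K$ levels, and let the parameter first act at lag $r>d$. Under boundedness and identifiability assumptions, the smallest quadratic loss of a PEN-$d$ has order
$$1\Big/\min\Big\{M,\;1+K^{2d+1-r}+M\,(K^d/M)^{r-d}\Big\}.$$
Hence any diverging resolution $K$ doubles the range of lags that can be learned. Longer lags become accessible one at a time, at explicit polynomial thresholds, and the rate $1/M$ is reached when $K^d$ is of order $M$.

## 1 Introduction

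We determine how accurately a partially exchangeable network (PEN) can learn dependence whose range exceeds its order. Wiqvist et al. (2019) introduced PENs to learn summary statistics for approximate Bayesian computation (ABC). A PEN-$d$ can represent the posterior mean of any Markov model of order $d$ on a countable alphabet. Its authors name the Markov assumption as the main limitation of the architecture, although they also report good results for a non-Markovian model.

One might expect a PEN-$d$ to learn only the distribution of $d+1$ consecutive observations. We show that this expectation is correct for a fixed alphabet and wrong for finely recorded data. Overlapping windows share letters, so their counts fluctuate together, and these fluctuations reveal longer-range dependence.

This paper makes two **contributions**:

- An explicit PEN-$d$ that estimates a parameter acting at any lag $r>d$, by multiplying centered counts along chains of overlapping windows.
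- A matching lower bound for all PENs of order $d$, whatever their width, depth or training. It holds for each model in our class, and the two bounds agree up to constants for all $K$ and $M$.

## 2 Summary statistics pooled over windows

Let $\mathcal Y=\{1,\dots,K\}$. A PEN-$d$ is a function on $\mathcal Y^M$ of the form
$$F(y)=\rho\Big(y_{1:d},\ \sum_{i=1}^{M-d}\phi(y_{i:(i+d)})\Big),$$
where $\phi$ is the inner network and $\rho$ the outer network. For $e\in\mathcal Y^{d+1}$, let $N(e)$ be the number of windows equal to $e$, and put
$$T=\big(y_{1:d},\,(N(e))_{e\in\mathcal Y^{d+1}}\big).$$
Every PEN-$d$ is a function of $T$. Conversely, taking $\phi$ to be the one-hot encoding shows that every function of $T$ is a PEN-$d$. The statistic $T$ underlies the partial exchangeability of Diaconis & Freedman (1980), and block-switch transformations preserve it.

In the regression approach to ABC (Fearnhead & Prangle, 2012), a summary is fitted by least squares to pairs $(\theta,Y_{1:M})$ simulated from the prior and the model. The best loss available to a PEN-$d$ is therefore
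$$\mathcal R_d=\inf_{F\text{ a PEN-}d}E\big(F(Y_{1:M})-\theta\big)^2 .$$

### 2.1 Learning from pooled statistics

Frazier et al. (2018) prove concentration of ABC posteriors when the summaries converge to an injective function of the parameter. Hayashi (2017) studies estimation of hidden Markov models from window averages, and Betken et al. (2026) prove central limit theorems for pooled convolutional networks. In our setting the mean of every window feature is constant in $\theta$, so identification through such limits is unavailable. Tian (2026) observes that normalization layers can supply context from outside a receptive field. That mechanism is absent from a PEN.

Dyer et al. (1994) and Arratia et al. (1996) ask when the windows determine the whole sequence. For independent uniform letters from a fixed alphabet, the threshold is $K^d\asymp M^2$. Our transitions all occur at or below $K^d\asymp M$.

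The closest work is on the *broken sample* problem, in which two lists are observed without their pairing. Bai & Hsing (2005) give conditions under which dependence between the lists cannot be consistently detected. Jiao et al. (2025) prove the converse and find thresholds in growing dimension, using tests that correlate the fluctuations of the two lists. Our simplest case, $d=1$ and $r=2$, resembles $K$ broken samples, one for each middle letter, and their results suggest the rate $1/K$ found there. The general case involves several successive missing pairings, overlapping windows and a single dependent sequence. To our knowledge, neither side of our bound was known.

## 3 Learning beyond the window

### 3.1 Resolution and lag

Let $(\mathcal X,\mu)$ be a standard probability space and let $\theta\in[0,1]$. Under $P_\theta$, let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain of order $R\ge1$, with transition density $p_\theta(x_{R+1}\mid x_{1:R})$ with respect to $\mu$. We observe $Y_t=q(X_t)$ for $1\le t\le M$, where $q:\mathcal X\to\mathcal Y$ satisfies $\mu(q^{-1}(a))=1/K$ for all $a$. This covers chains on $K$ letters, real-valued chains recorded at resolution $K$, and hidden Markov models. A dot denotes a derivative in $\theta$.

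**Definition 1 (Regular model).** The model is *regular* with constant $\kappa\ge1$ if $\theta\mapsto p_\theta$ is continuously differentiable in the supremum norm, $1/\kappa\le p_\theta\le\kappa$, and $|\dot p_\theta|\le\kappa$.

**Definition 2 (Lag of a parameter).** The parameter *first acts at lag $r$* if the law of $Y_{1:r}$ does not depend on $\theta$, and some function $h:\mathcal Y^{r+1}\to[-1,1]$ satisfies $\partial_\theta E_\theta h(Y_{0:r})\ge1/\kappa$ for all $\theta$.

When $r\le d$, a PEN-$d$ can average $h$ and attain loss $O(1/M)$. Our question is: *what can it learn when $r>d$?* Put
$$\Lambda_1=K^{2d+1-r},\qquad \Lambda_2=M(K^d/M)^{r-d},\qquad \Lambda=\min\{M,\,1+\Lambda_1+\Lambda_2\},$$
and let $I(\theta)$ be the Fisher information of $T$. Throughout, $c,C>0$, $\gamma\in(0,1)$ and the constants implicit in $O(\cdot)$ depend only on $d,r,R,\kappa$. They may change from line to line.

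**Theorem 1.** *Let $1\le d<r$, $K\ge2$ and $M\ge r+1$. Consider a regular model whose parameter first acts at lag $r$, and a prior with density at least $1/\kappa$ on $[0,1]$. Then*
$$\frac c\Lambda\le\mathcal R_d\le\frac C\Lambda,\qquad\text{and}\qquad c\Lambda\le1+I(\theta)\le C\Lambda\quad\text{for all }\theta .$$

Section 3.2 constructs the estimator, and Section 3.3 shows that its rate cannot be improved.

### 3.2 From count fluctuations to an estimator

We cover a word $w=w_{0:r}$ by $m$ windows $e_1(w),\dots,e_m(w)$ of length $d+1$, with consecutive windows overlapping in $b$ positions. Two coverings are needed:

- The *long chain* uses all windows of $w$, so $m=r-d+1$ and $b=d$.
- The *short chain*, available when $r\le2d$, uses only the first and last windows, so $m=2$ and $b=2d+1-r$.

In both cases $2d+m=r+1+b$. Let $\mathcal W$ be the set of words in $\mathcal Y^{r+1}$ with distinct letters, and define
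$$W=\sum_{w\in\mathcal W}h(w)\prod_{j=1}^m\Big(N(e_j(w))-E_\theta N(e_j(w))\Big).$$
Since $d+1\le r$, the centering does not depend on $\theta$. Thus $W$ is a PEN-$d$. The construction borrows from sketches for join sizes (Alon et al., 1999) and from signed subgraph counts (Bubeck et al., 2016).

We analyze $W$ through cumulants. A *placement* of words $e_1,\dots,e_n\in\mathcal Y^{d+1}$ is a vector $i\in\{1,\dots,M-d\}^n$. Put $A_j=\{Y_{i_j:(i_j+d)}=e_j\}$. The joint cumulant of $N(e_1),\dots,N(e_n)$ is the sum over placements of
$$\sum_{\mathcal S}(-1)^{|\mathcal S|-1}(|\mathcal S|-1)!\prod_{S\in\mathcal S}P_\theta\Big(\bigcap_{j\in S}A_j\Big),\tag{1}$$
where $\mathcal S$ ranges over the partitions of $\{1,\dots,n\}$. Call a term of (1) *admissible* if none of its factors prescribes two different letters at one position. All other terms vanish. The *size* of an admissible term is the number of prescribed positions, added over its factors.

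**Lemma 1.** *Let $n\le2(r+1)$.*

*(a) An admissible term of size $u$ and its derivative are $O(K^{-u})$.*

*(b) If all admissible terms have size at least $u$, then (1) and its derivative are $O(\gamma^{\max_j i_j-\min_j i_j}K^{-u})$.*

This mixing estimate is proved in Appendix A. The factor $\gamma^{\max_j i_j-\min_j i_j}$ sums to $O(M)$ over placements. If $e_1,\dots,e_n$ together contain $u$ distinct letters, then every admissible term has size at least $u$. Hence
$$\big|\operatorname{cum}\big(N(e_1),\dots,N(e_n)\big)\big|\le CMK^{-u}.\tag{2}$$

**Proposition 1.** *For either chain,*
$$\operatorname{Var}_\theta W\le CM\max\{1,M/K^b\}^{m-1}.\tag{3}$$
*Put $\lambda=M/K^d$. For the short chain, and for the long chain when $\lambda\le K$ and $\lambda^{m-2}\le K^d$,*
$$\partial_\theta E_\theta W=(M-r)\,\partial_\theta E_\theta h(Y_{0:r})+O(MK^{-1/2}).\tag{4}$$

*Proof.* We begin with the variance. Fix $w,w'\in\mathcal W$. By the moment–cumulant formula, the covariance of their two products is a sum of products of cumulants. The sum is over partitions of the $2m$ windows that have no singleton and have a block meeting both words. Such a partition has $k\le m$ blocks.

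Join two blocks when they contain consecutive windows of $w$ or of $w'$. This graph is connected, so it has a spanning tree. Label each tree edge by the $b$ distinct letters shared by a pair of windows that defines it. If a letter $a$ occurs in $k_a\ge1$ blocks, the edges carrying $a$ form a forest on those blocks. There are therefore at most $k_a-1$ of them. If $w$ and $w'$ together have $u$ distinct letters, summing over these letters gives
$$\sum_a k_a\ge u+b(k-1).$$
By (2), the partition contributes at most $CM^kK^{-u-b(k-1)}$. There are $O(K^u)$ pairs $(w,w')$ with $u$ distinct letters, and (3) follows.

We turn to the mean. For $B\subseteq\{1,\dots,m\}$, let $c_B(w)$ be the joint cumulant of the $N(e_j(w))$, $j\in B$. Then
$$E_\theta W=\sum_{w\in\mathcal W}h(w)\sum_{\mathcal P}\prod_{B\in\mathcal P}c_B(w),\tag{5}$$
where $\mathcal P$ ranges over partitions of $\{1,\dots,m\}$ without singletons. By (2), $|c_B|\le CMK^{-d-|B|}$.

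The derivative of $c_B$ needs a finer estimate. In an admissible term of (1), split the windows of each factor into *clusters*, the connected components for the relation of sharing a position. The letters of $w$ are distinct, so two windows of a factor that share a position have the same relative offset as in $w$. A cluster of $j$ windows therefore spells a contiguous subword of $w$ of length at least $d+j$. In particular, a term with two or more clusters in total has size at least $2d+|B|$.

At most $M$ placements have an admissible term with a single cluster. That term is the probability of a subword of $w$, which is constant in $\theta$ unless the subword is all of $w$. For $B=\{1,\dots,m\}$ there are exactly $M-r$ such placements, and each spells $w$. Apply Lemma 1(a) to these placements and Lemma 1(b) to the others. This gives
$$|\dot c_B|\le CM\big(K^{-2d-|B|}+K^{-r-1}\big),$$
$$\dot c_{\{1,\dots,m\}}(w)=(M-r)\,\partial_\theta P_\theta(Y_{0:r}=w)+O(MK^{-r-1-b}).$$

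There are $O(K^r)$ words outside $\mathcal W$, and the probability of each has derivative $O(K^{-r-1})$ by Lemma 1(a). The one-block partition thus contributes $(M-r)\,\partial_\theta E_\theta h+O(M/K)$ to the derivative of (5). For the short chain there is no other partition.

For the long chain, take a partition with $2\le k\le m/2$ blocks. Using $r+1=d+m$ and $|B|\ge2$, its contribution to the derivative is at most
$$CK^{r+1}M^k\Big(K^{-(k+1)d-m}+K^{-r-1-(k-1)(d+2)}\Big)=CM\Big(\frac{\lambda^{k-1}}{K^d}+\Big(\frac\lambda{K^2}\Big)^{k-1}\Big).$$
The hypotheses give $\lambda^{k-1}\le K^{d/2}$ and $\lambda/K^2\le1/K$, which proves (4). ∎

*Proof of Theorem 1: upper bound on $\mathcal R_d$ and lower bound on $I$.* Since $M-r\ge M/(r+1)$, there is a constant $K_0$ such that (4) implies $\partial_\theta E_\theta W\ge cM$ for $K\ge K_0$. If $K<K_0$ or $\max\{\Lambda_1,\Lambda_2\}\le1$, then $\Lambda\le C$ and both claims are trivial. Otherwise we choose the chain as follows.

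- If $\Lambda_1\ge\Lambda_2$, then $\Lambda_1>1$, so $r\le2d$. We use the short chain.
- If $\Lambda_2>\Lambda_1$, we use the long chain. Here $\Lambda_2/\Lambda_1=(K/\lambda)^{m-2}>1$ and $\Lambda_2=K^d/\lambda^{m-2}>1$, so (4) applies.

In both cases (3) gives $\operatorname{Var}_\theta W\le CM^2/\Lambda$. Project $W$ onto the range of the increasing function $\theta\mapsto E_\theta W$, and apply the inverse of this function. The result is a PEN-$d$ whose quadratic loss at every $\theta$ is at most $\operatorname{Var}_\theta W/(cM)^2\le C/\Lambda$. The Cauchy–Schwarz inequality also gives $I(\theta)\ge(\partial_\theta E_\theta W)^2/\operatorname{Var}_\theta W\ge c\Lambda$. ∎

### 3.3 From reorderings to an information bound

We first rewrite the score as a sum of local terms, each of which averages to zero when either of its two ends is integrated out. We then show that the reorderings preserving $T$ scramble the pairing between left and right ends.

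Fix $\theta$ and write $P=P_\theta$. For a function $s$ of the chain, let $s_i$ be its translate by $i$ steps to the right. The first lemma modifies the score by coboundaries, in the manner of Gordin (1969).

**Lemma 2.** *There are an integer $L$ with $R\le L\le C$ and a function $s$ of $X_{(1-L):(r-1+L)}$ with $|s|\le C$ such that*
$$E(s\mid X_{\le r-1})=E(s\mid X_{\ge1})=0,\tag{6}$$
*and, for every function $G$ of finitely many $Y_t$,*
$$\partial_\theta E_\theta G=\sum_{i\in\mathbb Z}E(Gs_i).\tag{7}$$

*Proof.* Call a signed measure on $\mathcal X^{\mathbb Z}$ *local* if it has total mass zero and has a density with respect to $P$ that is bounded by $C$ and depends only on $X_{-C:C}$. Subscripts on measures denote marginals, and $\tau$ translates a measure one step to the right. For local $\nu$, put
$$\langle\nu,G\rangle=\sum_{i\in\mathbb Z}\int G\,d(\tau^i\nu).$$
The series converges absolutely by geometric mixing, and $\langle\tau\nu,G\rangle=\langle\nu,G\rangle$.

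Say that $\nu$ is a *representative* if it is local and $\langle\nu,G\rangle=\partial_\theta E_\theta G$ for all $G$ as in the statement. Say that it has *type* $(a,a')$ if $\nu_{\le a}=0$ and $\nu_{\ge a'}=0$. We need a representative of type $(r-1,1)$.

By Appendix A.1, $\nu_0=(\dot p_\theta/p_\theta)(X_0\mid X_{-R:-1})\,P$ is a representative. Its marginal on $(-\infty,-1]$ vanishes. Let $\alpha$ be its marginal on $X_{1:R}$, let $Q$ be the transition kernel of the $R$-tuples, and put $\beta=\sum_{k\ge0}\alpha Q^k$. The measure $\alpha$ has mass zero and bounded density, $Q$ mixes geometrically, and $Q^R$ has bounded density. Hence $\beta$ has mass zero and bounded density.

Let $\eta_0$ be the product of $P_{\le0}$ and the signed law of the chain started from $\beta$ on $X_{1:R}$. This measure is local. Since $\alpha-\beta+\beta Q=0$, the representative $\nu_0-\eta_0+\tau^{-1}\eta_0$ has type $(-1,1)$.

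Now let $\nu$ be a representative of type $(a,1)$, with $-1\le a\le r-2$. The interval $J=[0,a+1]$ has at most $r$ points, and each of its other translates lies in $(-\infty,a]$ or in $[1,\infty)$. For every function $G$ of $Y_J$, Definition 2 therefore gives
$$\int G\,d\nu=\langle\nu,G\rangle=\partial_\theta E_\theta G=0.\tag{8}$$
Define
$$\eta=\nu_{\le a+1}\otimes P_{>a+1},\qquad\zeta=P_{<0}\otimes\nu_J\otimes P_{>a+1}.$$
Both measures are local, by the Markov property and the density bounds in Appendix A.1. By (8), $\zeta$ integrates every function of $Y$ to zero. Taking marginals shows that $\nu-\eta$ has type $(a+1,1)$ and that $\eta-\zeta$ has type $(a,0)$. Thus
$$\nu-\eta+\tau(\eta-\zeta)$$
is a representative of type $(a+1,1)$. After $r$ such steps we reach type $(r-1,1)$, and we take $s$ to be the density. ∎

The next lemma measures how much the pairing is scrambled. Let $\ell=r-d$, and let $z^1,\dots,z^n$ be independent uniform words in $\mathcal Y^{r-1}$, viewed as the rows of an array. For $1\le t\le\ell$, put $v_t(j)=z^j_{t:(t+d-1)}$. Let $H_t$ be the $n\times n$ stochastic matrix that moves row $j$ to a uniformly chosen row $j'$ with $v_t(j')=v_t(j)$. Put $H=H_1\cdots H_\ell$.

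**Lemma 3.** *The Frobenius norm of $H$ satisfies*
$$E\|H\|_F^2\le C\min\big\{n,\ 1+K^{d+1-\ell}+n(K^d/n)^\ell\big\}.$$

*Proof.* Since $H$ is stochastic, $\|H\|_F^2\le n$. We may therefore assume $\lambda_n:=n/K^d\ge1$. Given the array, run two independent walks $J_t,J_t'$ from row 1, using $H_t$ at step $t$. By symmetry of the rows,
$$E\|H\|_F^2=n\Pr(J_\ell=J'_\ell).$$

Let $\mathcal F_{t-1}$ be generated by the first $t+d-2$ columns and by both walks up to time $t-1$. Column $t+d-1$ is independent of $\mathcal F_{t-1}$. Let $a_t,a_t'$ be its entries in rows $J_{t-1},J'_{t-1}$. Then
$$\Pr(a_t=a_t'\mid\mathcal F_{t-1})=1/K\qquad\text{on }\{J_{t-1}\ne J'_{t-1}\}.\tag{9}$$
For $t\ge2$, the word $v_t(J_t)$ is obtained from $v_{t-1}(J_{t-1})$ by dropping its first letter and appending $a_t$. A meeting at time $t$ thus forces $a_u=a_u'$ for $\max\{1,t-d+1\}\le u\le t$.

Let $\mathcal E_t\in\mathcal F_{t-1}$ be the event that every word of length $d-1$ occupies columns $t,\dots,t+d-2$ in at least $\lambda_nK/2$ rows. This always holds when $d=1$. In general, a Chernoff bound gives
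$$\Pr(\mathcal E_t^c)\le K^{d-1}e^{-\lambda_nK/8}\le C/n,$$
because $nK^{d-1}\le(\lambda_nK)^{2d-1}$. We claim that
$$\Pr(J_t=J_t'\mid\mathcal F_{t-1},a_t,a_t')\le2/\lambda_n\qquad\text{on }\mathcal E_t.\tag{10}$$
Indeed, the walks can meet only if they choose from the same set of rows, and they then meet with probability the reciprocal of its size. Conditionally, this size stochastically dominates $1+\operatorname{Bin}(n'-1,1/K)$ for some $n'\ge\lambda_nK/2$. The mean reciprocal of the latter variable is at most $K/n'$.

Prescribe the exact set of meeting times $0=t_0<\dots<t_k=\ell$, and put $g_i=t_i-t_{i-1}$. In the $i$th gap, each of the last $\min\{g_i-1,d\}$ steps requires equal letters in two different rows. By successive conditioning with (9) and (10), the probability that this pattern and all the $\mathcal E_t$ occur is at most
$$\prod_{i=1}^k\frac2{\lambda_n}K^{-\min\{g_i-1,d\}}.$$
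If some $g_i>d$, this is at most $2^\ell/n$. Otherwise it is at most
$$2^\ell\lambda_n^{-k}K^{k-\ell}\le2^\ell\max\{\lambda_n^{-1}K^{1-\ell},\lambda_n^{-\ell}\}.$$
Sum over the $2^{\ell-1}$ patterns, add the probabilities of the $\mathcal E_t^c$, and multiply by $n$. ∎

We combine these lemmas with two classical tools: the splitting of a Markov kernel (Nummelin, 1978), and the description of sequences with given transition counts by Eulerian circuits (see Kandel et al., 1996).

**Proposition 2.** $I(\theta)\le C\Lambda$.

*Proof.* It suffices to show that $|\partial_\theta E_\theta G|\le C\sqrt\Lambda$ for every function $G$ of $T$ with $EG^2\le1$. By (6), only the indices $1\le i\le M-r$ contribute to (7). In particular, we may assume that $M$ exceeds a large constant.

For at most $2L$ of these indices, the coordinates of $s_i$ extend outside $[1,M]$. Together they contribute $O(1)$. Split the remaining indices into residue classes modulo $L+r-1$, and fix one class. It divides a stretch of $X_{1:M}$ into consecutive blocks
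$$U_0\,Z_1\,U_1\cdots Z_{n_0}\,U_{n_0},\qquad|U_t|=L,\quad|Z_t|=r-1,\quad cM\le n_0\le M.$$
We must bound $E[G\sum_ts(U_{t-1},Z_t,U_t)]$.

*Step 1: cutting the chain into independent pieces.* Let $\chi$ be the law of $X_{1:L}$, and let $f(u,z,v)$ be the density of $(U_{t-1},Z_t,U_t)$ with respect to $\chi\otimes\mu^{r-1}\otimes\chi$. Regularity gives $2\varepsilon\le f\le C$ for a constant $\varepsilon>0$. Write $f=\varepsilon+(1-\varepsilon)f'$. Both $f$ and $f'$ define transitions from $u$ to $(z,v)$ under which $u\sim\chi$ implies $v\sim\chi$.

Since $L\ge R$, we can generate the blocks using independent Bernoulli($\varepsilon$) coins $\xi_t$. If $\xi_t=1$, draw $(Z_t,U_t)$ afresh from $\mu^{r-1}\otimes\chi$. Otherwise use $f'$. Then $\Pr(\xi_t=1\mid X)=\varepsilon/f(U_{t-1},Z_t,U_t)$. With $\psi=sf/\varepsilon$, it follows that
$$E\Big[G\sum_ts(U_{t-1},Z_t,U_t)\Big]=E[GS],\qquad S=\sum_{t:\,\xi_t=1}\psi(U_{t-1},Z_t,U_t).$$
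The function $\psi$ is bounded, and (6) gives, almost everywhere,
$$\int\psi(u,z,v)\,\chi(du)=\int\psi(u,z,v)\,\chi(dv)=0.\tag{11}$$

Let $n=\sum_t\xi_t$. Given the coins, the sequence is a concatenation of independent pieces
$$X_{1:M}=\Gamma_0\,Z^1\,\Gamma_1\cdots Z^n\,\Gamma_n,\qquad Z^j\sim\mu^{r-1}.$$
For $j\ge1$, the first $L$ entries of the segment $\Gamma_j$ form a block $\Gamma_j^-$ with law $\chi$. For $j<n$, its last $L$ entries form a block $\Gamma_j^+$ with law $\chi$.

The function $G$ depends on $Z^j$ only through $z^j=q(Z^j)$, where $q$ acts entrywise. We may therefore average $\psi$ over each cell of $q$ in its middle argument, and regard that argument as $z^j$. This preserves $E[GS]$ and (11). The words $z^j$ are independent and uniform.

The event $n<\varepsilon n_0/2$ has probability at most $e^{-cM}$, and $|S|\le CM$, so it contributes $O(1)$. From now on we condition on a value of $n$ with $\max\{2,cM\}\le n\le M$.

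*Step 2: forgetting the order of the pieces.* Given $n$, the gaps between successful coins are exchangeable. Hence so are $\Gamma_1,\dots,\Gamma_{n-1}$, also conditionally on $\Gamma_0,\Gamma_n$. Without changing any law, we may draw the list $\Gamma=(\Gamma_j)$ first and lay down its interior segments in an independent uniform order $\sigma$. The pair $(\sigma,z)$ is then uniform and independent of $\Gamma$.

Build a directed multigraph $\mathcal G$ with vertices $(t,v_t(j))$, for $1\le t\le\ell$ and $1\le j\le n$, and two kinds of edges:

- Row $j$ contributes unlabeled *short edges* from $(t,v_t(j))$ to $(t+1,v_{t+1}(j))$, for $1\le t<\ell$.
- An interior segment $\Gamma_k$ contributes a *long edge* labeled $k$, from the last vertex of the row before it to the first vertex of the row after it.

Close the walk with a long edge labeled $0$, from the end of row $n$ to the start of row $1$. For this edge put $\Gamma_0^-:=\Gamma_n^-$.

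The graph $\mathcal G$ is a function of $(\sigma,z)$, so it is independent of $\Gamma$. Moreover, $(\Gamma,\mathcal G)$ determines $T$. Indeed, a window lying within a row is recorded by a short edge. Every other window, and also the initial word $Y_{1:d}$, is determined by a segment and the endpoints of its long edge.

Distinguish parallel short edges. Every Eulerian circuit of $\mathcal G$, read from edge $0$, then spells a pair $(\sigma,z)$ with graph $\mathcal G$. Each such pair arises from the same number of circuits, namely the product of the factorials of the short-edge multiplicities. Given $(\Gamma,\mathcal G)$, the configuration is therefore distributed as the one spelled by a uniform Eulerian circuit.

Let $p_{jk}(x)$ be the probability that this circuit follows the long edge $j$ by the word $x\in\mathcal Y^{r-1}$ and then by the long edge $k$. Put $p_{jk}=\sum_xp_{jk}(x)$. Since $n\ge2$, we have $p_{jj}=0$, and
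$$E(S\mid\Gamma,\mathcal G)=\sum_{j\ne k}D_{jk},\qquad D_{jk}=\sum_xp_{jk}(x)\,\psi(\Gamma_j^+,x,\Gamma_k^-).$$
Given $\mathcal G$ and the segment lengths, the pairs $(\Gamma_j^-,\Gamma_j^+)$, $0\le j<n$, are independent and have both marginals equal to $\chi$. By (11), $D_{jk}$ and $D_{j'k'}$ are orthogonal unless $\{j,k\}=\{j',k'\}$. Consequently
$$E\big[E(S\mid\Gamma,\mathcal G)^2\big]\le C\,E\sum_{j,k}p_{jk}^2.\tag{12}$$

*Step 3: comparing the circuit with a random walk.* A circuit pairs the incoming and outgoing edges at each vertex. Consider a vertex of out-degree $\delta\ge2$, and condition on the pairings at all other vertices. The edges then form $\delta$ closed walks based at this vertex, and their cyclic order is uniform. A given transition there has conditional probability at most $1/(\delta-1)\le2/\delta$. The bound $2/\delta$ also holds when $\delta=1$.

A path from one long edge to the next makes transitions at $\ell$ distinct vertices, one in each layer. Applying the conditional bound to each in turn, the circuit contains the path with probability at most $\prod_{t=1}^\ell(2/\delta_t)$, where the $\delta_t$ are their out-degrees. Summing over paths gives
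$$p_{jk}\le2^\ell H_{j^+k^-},$$
where $j^+$ is the row after long edge $j$ and $k^-$ is the row before long edge $k$. Both $j\mapsto j^+$ and $k\mapsto k^-$ are bijections. By Lemma 3 and $cM\le n\le M$, the right side of (12) is at most $C\Lambda$.

Since $G$ is a function of $(\Gamma,\mathcal G)$, averaging over $n$ and applying the Cauchy–Schwarz inequality gives $|E[GS]|\le C\sqrt\Lambda$. There are $O(1)$ residue classes, so the proposition follows. ∎

*End of the proof of Theorem 1.* It remains to bound $\mathcal R_d$ from below. The statistic $T$ takes finitely many values, with positive and continuously differentiable probabilities. For the density $\varpi(\theta)=30\theta^2(1-\theta)^2$, which vanishes at both endpoints, the van Trees inequality (Gill & Levit, 1995) states that every function $F$ of $T$ satisfies
$$\int E_\theta(F-\theta)^2\,\varpi(\theta)\,d\theta\ge\Big(\int I\varpi+\int\frac{\dot\varpi^2}{\varpi}\Big)^{-1}.$$
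By Proposition 2, the right side is at least $1/(C\Lambda+40)$. The prior density is at least $\varpi/(2\kappa)$, so $\mathcal R_d\ge c/\Lambda$. ∎

### 3.4 Consequences for learning summary statistics for ABC

The following thresholds can be read from the formula for $\Lambda$.

**Corollary 1.** *In the setting of Theorem 1, let $M\to\infty$, let $K$ depend on $M$, and keep $d,r,R,\kappa$ fixed.*

1. *If $r\le2d$, then $\mathcal R_d\to0$ if and only if $K\to\infty$.*
2. *If $r>2d$, then $\mathcal R_d\to0$ if and only if $K^d/M^{1-1/(r-d)}\to\infty$.*
3. *For every $r>d$, $\mathcal R_d=O(1/M)$ if and only if $\liminf K^d/M>0$.*

For example, a PEN-1 learns lag 2 as soon as $K\to\infty$, lag 3 when $K\gg M^{1/2}$, and lag 4 when $K\gg M^{2/3}$. Table 1 lists the first cases.

**Table 1.** Order of $1/\mathcal R_d$ when $K^d\le M$.

| | $r=d+1$ | $r=d+2$ | $r=d+3$ |
|---|---|---|---|
| PEN-1 | $K$ | $1+K^2/M$ | $1+K^3/M^2$ |
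| PEN-2 | $K^2$ | $K+K^4/M$ | $1+K^6/M^2$ |

An ABC algorithm that uses PEN-$d$ summaries, trained on independent simulations, sees the observed data only through $T$. The lower bound $c/\Lambda$ therefore applies to its posterior mean and to each of its draws, for any tolerance and any simulation budget.

## 4 Examples

In both examples a variable in $(0,1]$ is recorded on $K$ equal bins. The constant $\kappa$ does not depend on $K$.

### 4.1 Circular autoregressive model

Let $X_t=X_{t-r}+\xi_t$ modulo 1, where the $\xi_t$ are independent with density $1+\frac\theta2\cos(2\pi x)$. This model is regular, and any $r$ consecutive values are independent and uniform. For $h(y_{0:r})=\cos(2\pi(y_r-y_0)/K)$, integration over the bins gives
$$\partial_\theta E_\theta h\ge\frac14\Big(\frac{\sin(\pi/K)}{\pi/K}\Big)^2\ge\frac1{\pi^2}.$$
The parameter thus first acts at lag $r$, so every regime of Theorem 1 occurs.

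### 4.2 Latent moving average model

The next model is a bounded analogue of the noisy MA(2) experiment of Wiqvist et al. (2019). Let the $\xi_t$ be independent uniform signs, and put
$$x_t=\xi_t+\theta_1\xi_{t-1}+\theta_2\xi_{t-2},\qquad\theta_1=\frac1{1+\theta},\quad\theta_2=\theta.$$
Given the signs, draw the $V_t\in(0,1]$ independently with densities $1+\frac14x_t(2v-1)$, and observe $Y_t=\lceil KV_t\rceil$. Then $X_t=(\xi_t,V_t)$ is a regular chain of order 2.

For $j\ge1$, the pair $(V_0,V_j)$ has density $1+\frac1{16}E(x_0x_j)(2v-1)(2v'-1)$. Here $E(x_0x_1)=1$ and $E(x_0x_2)=\theta$. In particular, the law of two consecutive observations is constant in $\theta$. With $g(y)=(2y-1)/K-1$ and $h=g(y_0)g(y_2)$,
$$\partial_\theta E_\theta h=\frac1{16}\Big(\frac{1-K^{-2}}3\Big)^2\ge\frac1{256}.$$
The parameter first acts at lag 2, and the best PEN-1 has loss of order $1/\min\{K,M\}$.

## 5 Discussion

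The range of a PEN depends on the resolution of the data as well as on its order. Theorem 1 gives the exchange rate between the two. It also applies to surrogate data. A uniformly random sequence with the same value of $T$ carries exactly the Fisher information $I(\theta)$. On a large alphabet, such a shuffle therefore does not erase dependence beyond order $d$.

The main restriction is that transition densities are bounded above and below. This excludes the Gaussian time series used by Wiqvist et al. (2019), and we do not claim that the mechanism found here explains their experiments. We have also taken the parameter to be scalar and the lag to be fixed, and we have not optimized constants. Finally, our estimator pools $K^{d+1}$ features. How small a network can attain the same rate, and whether gradient training finds it, remain open.

## References

Alon, N., Gibbons, P. B., Matias, Y., and Szegedy, M. Tracking join and self-join sizes in limited storage. In *Symposium on Principles of Database Systems*, 1999.

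Arratia, R., Martin, D., Reinert, G., and Waterman, M. S. Poisson process approximation for sequence repeats, and sequencing by hybridization. *Journal of Computational Biology*, 3, 1996.

Bai, Z. and Hsing, T. The broken sample problem. *Probability Theory and Related Fields*, 131, 2005.

Betken, A., Micali, G., and Schmidt-Hieber, J. Central limit theorems for the outputs of fully convolutional neural networks with time series input. *arXiv:2603.29612*, 2026.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Z. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.

Diaconis, P. and Freedman, D. de Finetti's theorem for Markov chains. *The Annals of Probability*, 8, 1980.

Dyer, M., Frieze, A., and Suen, S. The probability of unique solutions of sequencing by hybridization. *Journal of Computational Biology*, 1, 1994.

Fearnhead, P. and Prangle, D. Constructing summary statistics for approximate Bayesian computation: semi-automatic approximate Bayesian computation. *Journal of the Royal Statistical Society: Series B*, 74, 2012.

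Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105, 2018.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Gordin, M. I. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10, 1969.

Hayashi, M. Information geometry approach to parameter estimation in hidden Markov models. *arXiv:1705.06040*, 2017.

Jiao, S., Wu, Y., and Xu, J. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. *arXiv:2503.14619*, 2025.

Kandel, D., Matias, Y., Unger, R., and Winkler, P. Shuffling biological sequences. *Discrete Applied Mathematics*, 71, 1996.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43, 1978.

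Tian, Q. Beyond receptive fields: sequence-pooled normalization can supply most of a sequence labeler's context. *arXiv:2608.18576*, 2026.

Wiqvist, S., Mattei, P.-A., Picchini, U., and Frellsen, J. Partially exchangeable networks and architectures for learning summary statistics in approximate Bayesian computation. In *International Conference on Machine Learning*, 2019.

## A Supplementary Material

### A.1 Mixing and differentiation

The conditional density of $X_t$ given any collection of earlier variables lies in $[1/\kappa,\kappa]$. Hence the density of $k$ consecutive variables lies in $[\kappa^{-k},\kappa^k]$. For adjacent intervals $J,J'$, the Markov property also shows that the density of $P_J\otimes P_{J'}$ with respect to $P_{J\cup J'}$ is at most $\kappa^{2R}$ and depends only on coordinates within distance $R$ of the cut.

Let $Q$ be the transition operator of the $R$-tuples, acting on bounded functions with the supremum norm. The kernel $Q^R$ has density in $[\kappa^{-R},\kappa^R]$. Doeblin's theorem gives a unique stationary law, whose averaging operator $\Pi$ satisfies $\|Q^g-\Pi\|\le C\gamma^g$. Since $\dot Q1=0$,
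$$\partial_\theta Q^g=\sum_{k=0}^{g-1}Q^{g-1-k}\dot Q\,(Q^k-\Pi).$$
As $g\to\infty$, this converges to $\sum_{k\ge0}\Pi\dot QQ^k$, uniformly in $\theta$ and with error $O(g\gamma^g)$. Thus $\Pi$ is continuously differentiable and, after increasing $\gamma$,
$$\dot\Pi=\sum_{k\ge0}\Pi\dot QQ^k,\qquad\|Q^g-\Pi\|+\|\partial_\theta(Q^g-\Pi)\|\le C\gamma^g.\tag{13}$$

Let $Q_a$ be the restriction of $Q$ to transitions whose new entry has letter $a$. Then $\|Q_a\|,\|\dot Q_a\|\le\kappa/K$. Prescribe letters $a_1,\dots,a_u$ at increasing positions, separated by $g_1,\dots,g_{u-1}$ free positions. This event has probability
$$\Pi\,Q_{a_1}Q^{g_1}Q_{a_2}\cdots Q^{g_{u-1}}Q_{a_u}1.\tag{14}$$

Differentiate (14) with all $g_j=0$, and put $s^0=(\dot p_\theta/p_\theta)(X_0\mid X_{-R:-1})$. For the indicator $G$ of the event, we obtain $\partial_\theta E_\theta G=\sum_iE(Gs^0_i)$. The series for $\dot\Pi$ supplies the times before the word, the factors $\dot Q_{a_j}$ supply the times within it, and later times contribute zero. By linearity, $\nu_0$ in Lemma 2 is a representative.

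### A.2 Proof of Lemma 1

By (13), the expression (14) and its derivative are $O(K^{-u})$ for bounded $u$, uniformly in the gaps. Multiplying over factors proves (a).

For (b), put $D=\max_ji_j-\min_ji_j$. If $D\le n(d+1)$, part (a) suffices. Otherwise the windows split into a left group and a right group, separated by $g\ge D/n-d-1$ free positions.

In each factor of (1), replace the probability by the product of the probabilities of its left and right parts. The resulting sum is the cumulant of two independent nonempty groups of variables, so it vanishes for all $\theta$. Inadmissible terms remain zero, because the two groups share no position.

In a factor meeting both groups, the replacement changes one operator $Q^{g'}$ in (14), with $g'\ge g$, into $\Pi$. By (13), an admissible term of size at least $u$ and its derivative each change by $O(\gamma^gK^{-u})$. Summing the boundedly many terms and increasing $\gamma$ proves (b). ∎
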